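# Optimal Invariant Tests for the Number of Latent Factors in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when an asymptotically uniformly most powerful invariant test for the number of latent factors exists in a short panel. At a given level, such a test exists against all weak-factor alternatives if and only if one inequality between two central densities holds at the critical value. It is then the likelihood ratio test. The inequality holds at all levels above a threshold that is exponentially small in the effective number of degrees of freedom. We also show that the monotone likelihood ratio property of a weighted noncentral chi-square sum is governed by a threshold on one noncentrality parameter, and we find that threshold up to universal constants.

**Keywords:** Latent factor analysis, weak factors, uniformly most powerful invariant test, monotone likelihood ratio, Gaussian quadratic forms.

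## 1 Introduction

In a panel with many units and few dates, factor analysis provides a likelihood ratio (LR) test for the number of latent factors. Its classical chi-square limit survives some departures from Gaussianity (Anderson and Amemiya (1988)), but generally not volatility clustering in the errors. The limit is then a weighted sum of chi-square variables, as in the analysis of covariance structures (Browne (1984)), and the textbook argument for optimality no longer applies.

Fortin, Gagliardini and Scaillet (FGS, 2023) give sufficient conditions for the LR test to remain Asymptotically Uniformly Most Powerful Invariant (AUMPI). They do so by establishing a Monotone Likelihood Ratio (MLR) property. Their conditions are infinite families of inequalities that involve the unknown alternative. Except for special weights, the explicit family excludes a neighbourhood of the null hypothesis. Their later paper (Fortin, Gagliardini and Scaillet (2025)) concerns a different criterion, the maximin optimality of tests of parametric restrictions.

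A related strand of work studies the distribution of weighted chi-square sums. Mathew and Nordström (1997) compare noncentral sums in the usual stochastic order, which is weaker than MLR. Mukerjee and Ong (2015) prove that the distribution function of a central sum is log-concave, although the density need not be. Yu (2011) and Gaunt and Ouimet (2026) describe the shape of the density for one and two terms. To our knowledge, the conditions of FGS are the best available for the present testing problem.

This paper makes two contributions. (i) We give a necessary and sufficient condition for the existence of an AUMPI test against the whole local alternative, with any number of weak factors and no separation from the null. The condition is a single inequality that involves only the level and the estimable weights. It does not require MLR, which fails for some alternatives whenever the weights are distinct. (ii) We locate the alternatives for which MLR holds. They lie above a threshold, for which we give upper and lower bounds that match up to a universal constant. We also give an explicit sufficient condition that contains the explicit condition of FGS.

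The main step is to remove the exponential decay from the limiting densities. We then use a shape property of one-sided selfdecomposable laws due to Wolfe (1971) and Yamazato (1978), which we reprove for the non-integrable functions that arise here. The device of adding an exponential variable to a gamma sum and locating the mode appears in Székely and Bakirov (2003).

Section 2 presents the model and Section 3 the assumptions. Section 4 states the results, Section 5 works out three special cases, and Section 6 concludes. Appendix A contains the proofs.

## 2 Latent factor model and likelihood ratio test

We observe $T$-dimensional vectors
$$y_i=\mu+F\beta_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $F$ is $T\times k$ and the loadings $\beta_i$ are non-random. In matrix form, $Y=\mu1_n'+F\beta'+\varepsilon$. We keep $T$ fixed and let $n\to\infty$.

Let $\hat V_y$ be the cross-sectional sample covariance matrix. The estimators $\hat F,\hat V_\varepsilon$ minimize
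$$\log|FF'+V_\varepsilon|+Tr[\hat V_y(FF'+V_\varepsilon)^{-1}]$$
with $V_\varepsilon$ diagonal. If $1+\hat\gamma_1\ge\dots\ge1+\hat\gamma_T$ are the eigenvalues of $\hat V_y\hat V_\varepsilon^{-1}$, the statistic for the hypothesis $H_0(k)$ of $k$ factors is
$$LR(k)=-n\sum_{j=k+1}^T\log(1+\hat\gamma_j).$$
We suppose that the number of degrees of freedom $d=\frac12[(T-k)^2-T-k]$ is positive.

For a symmetric matrix, $vech$ stacks the diagonal entries divided by $\sqrt2$ and the entries above the diagonal. Let $G$ be a $T\times(T-k)$ matrix with $F'V_\varepsilon^{-1}G=0$ and $G'V_\varepsilon^{-1}G=I_{T-k}$. Let $\mathcal X=\{vech(G'DG):D\text{ diagonal}\}$, and let $M_{\mathcal X}$ be the orthogonal projection onto $\mathcal X^\perp$.

## 3 Regularity assumptions

We keep Assumptions 1–8 of FGS, grouped as follows.

**Assumption 1.** *We have $\varepsilon=V_\varepsilon^{1/2}[w_1:\dots:w_n]\Sigma^{1/2}$, with $V_\varepsilon$ diagonal and positive definite. The $w_i$ are independent, with mean zero, variance $I_T$ and uniformly bounded eighth moments. The matrix $\Sigma=(\sigma_{ij})$ is positive definite, with $|\sigma_{ij}|\le\bar C$ and $\frac1n\sum_i\sigma_{ii}\to1$. It is block diagonal with $J_n\to\infty$ blocks of sizes $n_m$. For some $\delta\in[0,1]$, the absolute row sums in block $m$ are uniformly $O(n_m^\delta)$, and $\sum_mn_m^{2+2\delta}=o(n^2)$.*

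**Assumption 2.** *Both $\frac1n\sum_i\sigma_{ii}^2V[vech(w_iw_i')]$ and $\frac1n\sum_{i\ne j}\sigma_{ij}^2$ converge. The smallest eigenvalue of $V[vech(w_iw_i')]$ is bounded away from zero for a fraction of the units at least equal to $1-1/(2\bar C)$.*

**Assumption 3.** *The loadings are uniformly bounded, with $\beta'1_n=0$ and $\frac1n\beta'\beta=I_k$. The parameter set is a compact set of pairs with $V_\varepsilon$ positive definite and $F'V_\varepsilon^{-1}F$ diagonal with ordered entries. The true value is interior, these entries are distinct and positive at the true value, and $FF'+V_\varepsilon$ identifies it up to column signs. The space $\mathcal X$ has dimension $T$.*

Under these assumptions, FGS (proof of Proposition 1) show that
$$M_{\mathcal X}\,vech\big(n^{-1/2}G'V_\varepsilon^{-1}\varepsilon\varepsilon'V_\varepsilon^{-1}G\big)\Rightarrow N(0,\Omega),$$
where the range of $\Omega$ is the $d$-dimensional space $\mathcal X^\perp$. We call its non-zero eigenvalues $\mu_1\le\dots\le\mu_d$ the weights, and we let $v_1,\dots,v_d$ be associated orthonormal eigenvectors.

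## 4 Local asymptotic power

### 4.1 Alternatives with several weak factors

The alternative to $H_0(k)$ is that there are more than $k$ factors. Its local version $H_{1,loc}(k)$ consists of the sequences
$$Y=\mu1_n'+F\beta'+n^{-1/4}GH\beta_{loc}'+\varepsilon.\tag{2}$$
Here $H$ is a $(T-k)\times r$ matrix with $1\le r<T-k$, and $[\beta:\beta_{loc}]$ is bounded and normalized as in Assumption 3. FGS treat $r=1$, and their derivation extends directly.

**Proposition 1.** *Let Assumptions 1–3 hold. (a) Under (2),*
$$LR(k)\Rightarrow Z=\sum_{j=1}^d\mu_j(X_j+\lambda_j)^2,\qquad\lambda_j=\mu_j^{-1/2}v_j'\,vech(HH'),\tag{3}$$
*where the $X_j$ are independent $N(0,1)$. (b) Every $\lambda\in\mathbb R^d$ arises from some $H$.*

We write $f(z;\lambda)$ for the density of $Z$. For $\alpha\in(0,1)$, we write $c_\alpha$ for its upper $\alpha$-quantile when $\lambda=0$.

We use the notion of optimality of FGS. They require tests to be invariant to the orthonormal bases in which the residual covariance is expressed, and they show that the maximal invariant is $LR(k)+o_p(1)$. In the limit, an invariant test is therefore a test of $\lambda=0$ based on $Z$. It is *AUMPI at level $\alpha$* against a set of local alternatives if it is most powerful, among such tests of level $\alpha$, against each corresponding $\lambda$. The LR test is $1\{Z>c_\alpha\}$. The *MLR property* holds at $\lambda$ if $f(z;\lambda)/f(z;0)$ is nondecreasing in $z$.

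Let $\nu_j=1-\mu_1/\mu_j$ and, when the weights are not all equal, $\rho_j=\nu_j/\nu_d$. With $0^0=1$, the explicit sufficient condition for MLR in Proposition 4(b) of FGS can be written as
$$\sum_{j=1}^d\Big[\rho_j^l+l\rho_j^{l-1}\frac{1-\nu_j}{\nu_d}\lambda_j^2\Big]\ge\max\{d-1,2\}\quad\text{for all integers }l\ge1.\tag{4}$$

### 4.2 AUMPI tests at a given level

Let $f_+$ be the density of $\sum_j\mu_jX_j^2+\mu_1\chi^2(2)$, with independent terms. It is the null density with two more degrees of freedom on the smallest weight. When $\mu_j<\mu_d$, let $t_j=\mu_j/(\mu_d-\mu_j)$. Our main result is the following.

**Proposition 2.** *Let Assumptions 1–3 hold.*

*(a) An AUMPI test at level $\alpha$ against $H_{1,loc}(k)$ exists if and only if*
$$\Big(1-\frac{\mu_1}{\mu_d}\Big)f_+(c_\alpha)\le f(c_\alpha;0).\tag{5}$$
*In that case it is the LR test, which is unique up to null sets in the limit problem.*

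*(b) If $d=1$ or $\mu_{d-1}=\mu_d$, then (5) holds for every $\alpha$ and MLR holds at every $\lambda$. Otherwise, the equation $(1-\mu_1/\mu_d)f_+(z)=f(z;0)$ has exactly one positive root $z^*$, and (5) is equivalent to $\alpha\ge\alpha^*$, where $\alpha^*=P_{\lambda=0}(Z>z^*)\in(0,1)$.*

*(c) In the second case, $z^*\ge\mu_d\big(2t_1+\sum_{j\le d-2}t_j\big)$ and*
$$\alpha^*\le e^{-t_1}\prod_{j\le d-2}\big[(1+t_j)e^{-t_j}\big]^{1/2}\le\exp\Big(-\frac14\sum_{j\le d-2}\frac{\mu_j^2}{\mu_d^2}\Big).\tag{6}$$

Unlike (4), Inequality (5) does not involve $\lambda$. When it holds, the LR test is in particular optimal against every one-factor alternative of FGS, whatever its strength and direction. Bound (6) decays exponentially in the effective number of degrees of freedom $\sum_j\mu_j^2/\mu_d^2$. The case $\mu_{d-1}=\mu_d$ can also be deduced from the theorem of Mukerjee and Ong (2015), which makes the null density log-concave. The main content is the case of a simple largest weight.

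The criterion can be checked from data. Both sides of (5) are continuous in the weights, and Proposition 1(b) of FGS supplies estimators of the weights that are consistent under $H_0(k)$. Under $H_0(k)$, the sample version of (5) therefore gives the right answer with probability approaching one, unless $\alpha=\alpha^*$.

### 4.3 AUMPI tests at all levels

The LR test is most powerful against a given $\lambda$ at all levels if and only if MLR holds at $\lambda$. By Proposition 2(b), only the case $\mu_{d-1}<\mu_d$ remains. Define
$$\Delta=\sum_{j<d}t_j(1+t_j)\lambda_j^2,\qquad S^2=\sum_{j<d}t_j^2\big[2+4(1+t_j)\lambda_j^2\big].$$

**Proposition 3.** *Let $d\ge2$ and $\mu_{d-1}<\mu_d$, and fix $\lambda_1,\dots,\lambda_{d-1}$.*

*(a) There is $\tau\in[0,\infty)$ such that MLR holds at $\lambda$ if and only if $\lambda_d^2\ge\tau$.*

*(b) MLR holds at $\lambda$ if*
$$\sum_{j=1}^d\Big(1+\frac{\lambda_j^2x}{\mu_j}\Big)e^{-(1/\mu_j-1/\mu_d)x}\ge2\quad\text{for all }x>0.\tag{7}$$
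*In particular, $\tau\le\mu_d/\mu_{d-1}-1$. Condition (4) implies (7), even with $\max\{d-1,2\}$ in place of $2$.*

*(c) For a constant $C$ that does not depend on $d$, on the weights or on $\lambda$,*
$$\frac1C\,\frac{\Delta}{S(S+\Delta)}\le\tau\le C\,\frac{\Delta}{S(S+\Delta)}.\tag{8}$$

The lower bound shows that, in every dimension $d\ge2$, MLR fails on a non-empty open set of alternatives when the largest weight is simple. No refinement of the MLR conditions of FGS could therefore give Proposition 2. The upper bound gives $\tau\le C/(t_1\sqrt{d-1})$, so the set of failures becomes thin as $d$ grows with $\mu_1/\mu_d$ fixed. This is consistent with the rarity of violations in the numerical search of FGS.

## 5 Special cases

### 5.1 Two degrees of freedom

Let $d=2$, $\mu_1<\mu_2$ and $b=\frac1{2\mu_1}-\frac1{2\mu_2}$. By (A.3) below, $z^*$ is the zero of the function with Laplace transform $s^{1/2}(s+b)^{-3/2}$. That function is $e^{-bz}\,{}_1F_1(-\frac12;1;bz)$. Hence an AUMPI test exists if and only if
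$$c_\alpha\le\frac{2x_0\mu_1\mu_2}{\mu_2-\mu_1},$$
where $x_0\approx1.58$ is the positive zero of ${}_1F_1(-\frac12;1;x)$.

### 5.2 Many degrees of freedom

FGS calibrate their numerical checks with $T=20$ and $k=7$, so that $d=71$. In their stock return data, the median estimate of $1-\mu_1/\mu_d$ is $0.76$. As an illustration, take 71 equally spaced weights between $\mu_d/4$ and $\mu_d$. Then (6) gives $\alpha^*<10^{-44}$. The LR test is thus AUMPI against all local alternatives at any level used in practice, whereas (4) fails for all small $\lambda$.

### 5.3 A model without an AUMPI test

Take $T=3$, $k=0$, $V_\varepsilon=G=I_3$ and $\Sigma=I_n$. Let $w_i=(\zeta_i^{1/2}z_{i1},\zeta_i^{1/2}z_{i2},z_{i3})'$, where the $z_{it}$ are independent $N(0,1)$. The $\zeta_i$ are i.i.d., positive, bounded, of mean one and independent of the $z_{it}$. The weights are $(1,1,E[\zeta_i^2])$.

By (A.3) and scaling, $(1-1/\mu_3)z^*$ is an absolute constant. Hence $\alpha^*\to1$ as $E[\zeta_i^2]\to\infty$. The two alternatives used to prove non-existence in Appendix A arise here from $H\propto(1,1,0)'$ and $H\propto(1,0,1)'$. So, for every level, some model satisfying Assumptions 1–3 has no AUMPI test, even against a single weak factor.

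## 6 Concluding remarks

Inequality (5) settles the existence of an AUMPI test for the number of latent factors. As in FGS, optimality is relative to tests based on the maximal invariant. Statistics that reweight the residuals by an estimate of $\Omega$, such as that of Browne (1984), lie outside this class. We have not computed the constant in (8). The proofs of Propositions 2 and 3 use only the limit (3), so they apply to any statistic whose local limit is a positive definite quadratic form in a Gaussian vector with unrestricted mean.

## A Proofs

Functions are defined on $(0,\infty)$ and extended by zero. Measures are positive, locally finite and carried by $[0,\infty)$. We write $*$ for convolution and $\mathcal L$ for the Laplace transform. We set $e_c(z)=e^{-cz}$ and $\mathcal Iq(z)=\int_0^zq$. We use three elementary facts.

- **(F1)** If $q\ge0$ is nondecreasing on $(0,m]$, so is $q*\pi$ for any measure $\pi$. If $q>0$ is log-concave on $(0,\infty)$, then $(q*\pi)/q$ is nondecreasing, because each $q(z-x)/q(z)$ is.
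- **(F2)** For $c\le c'$, we have $e_c=e_{c'}+(c'-c)\,e_{c'}*e_c$. So $e_c$ is the convolution of $e_{c'}$ with a measure.
- **(F3)** For $b>0$, we have $[s(s+b)]^{-1/2}=\int_0^b(s+c)^{-1}\omega(dc)$, where $\omega$ is the arcsine law on $(0,b)$. This law is symmetric about $b/2$.

### Proofs of Propositions 1–3

**Proof of Proposition 1:** (a) Let $\hat V_y^0$ be the sample covariance matrix for $H=0$. The normalization of the loadings gives
$$\hat V_y=\hat V_y^0+n^{-1/2}GHH'G'+n^{-5/4}(\varepsilon\beta_{loc}H'G'+GH\beta_{loc}'\varepsilon').$$
Each entry of $\varepsilon\beta_{loc}$ has mean zero and variance of order at most
$$\sum_mn_m^{1+\delta}\le J_n^{1/2}\Big(\sum_mn_m^{2+2\delta}\Big)^{1/2}=o(n^{3/2}).$$
So the last term in $\hat V_y$ is $o_p(n^{-1/2})$.

Let $\Psi_n=\sqrt n(\hat V_y-FF'-E[\frac1n\varepsilon\varepsilon'])$, which is $O_p(1)$. The expansion in the proofs of Propositions 1(a) and 3 of FGS uses the data only through this bound. It reads
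$$LR(k)=\|M_{\mathcal X}vech(G'V_\varepsilon^{-1}\Psi_nV_\varepsilon^{-1}G)\|^2+o_p(1),$$
and likewise for the maximal invariant. The vector inside the norm converges in distribution to $N(M_{\mathcal X}vech(HH'),\Omega)$. Writing it in the basis $(v_j)$ gives (3).

(b) Choose a symmetric matrix $B$ with $vech(B)=\sum_j\mu_j^{1/2}\lambda_jv_j$, and let $\delta_0$ be its smallest eigenvalue. Then $B-\delta_0I_{T-k}=HH'$ for some $H$ with $T-k-1$ columns. Since $vech(I_{T-k})=vech(G'V_\varepsilon^{-1}G)\in\mathcal X$, this $H$ yields $\lambda$. ∎

**Proof of Proposition 2:** Set
$$b_j=\frac1{2\mu_j}-\frac1{2\mu_d},\qquad\theta_j=\frac{\lambda_j^2}{4\mu_j},\qquad h_\lambda(z)=e^{\|\lambda\|^2/2}\,e^{z/(2\mu_d)}f(z;\lambda)\prod_j(2\mu_j)^{1/2}.$$
Then $b_1\ge\dots\ge b_d=0$, and the noncentral chi-square transform gives
$$\mathcal Lh_\lambda(s)=\prod_{j=1}^d(s+b_j)^{-1/2}\exp\Big(\frac{\theta_j}{s+b_j}\Big),\qquad s>0.\tag{A.1}$$
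Write $h=h_0$ and $R_\lambda=h_\lambda/h$. The function $R_\lambda$ is continuous and proportional to the density ratio. By both directions of the Neyman–Pearson lemma (Lehmann and Romano (2005), Theorem 3.2.1), the LR test is most powerful against $\lambda$ if and only if
$$R_\lambda(z)\le R_\lambda(c_\alpha)\le R_\lambda(z')\quad\text{whenever }z<c_\alpha<z'.\tag{A.2}$$

We need the following form of the Wolfe–Yamazato property.

**Lemma 1.** *Let $q$ be non-constant with $\mathcal Lq(s)=\prod_i(s+\gamma_i)^{-a_i}$, a finite product in which $a_i>0$, $\gamma_i\ge0$ and $\sum_ia_i\ge1$. There is $m\in[0,\infty]$, the mode of $q$, such that $q'>0$ and $(\log q)''<0$ on $(0,m)$, and $q'<0$ on $(m,\infty)$.*

Parts (a) and (b) are proved in four steps.

(i) *Reformulation of (5).* Let $g=h*e_{b_1}$. Since $f_+=(2\mu_1)^{-1}f(\cdot;0)*e_{1/(2\mu_1)}$ and $2\mu_1b_1=1-\mu_1/\mu_d$, we have
$$g'(z)=h(z)-b_1g(z)=e^{z/(2\mu_d)}\Big[f(z;0)-\Big(1-\frac{\mu_1}{\mu_d}\Big)f_+(z)\Big]\prod_j(2\mu_j)^{1/2}.\tag{A.3}$$
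Lemma 1 applies to $g$. Let $z^*$ be its mode, which is positive because $g(0+)=0$. Then (5) is equivalent to $c_\alpha\le z^*$.

If $d=1$ or $b_{d-1}=0$, then $s\mathcal Lg(s)$ is the transform of a positive function, so $z^*=\infty$. Otherwise $s\mathcal Lg(s)\to0$ as $s\downarrow0$. This is impossible for a positive increasing function, so $z^*<\infty$.

(ii) *Sufficiency.* Expanding the exponential in (A.1) gives
$$h_\lambda=h+h*\sum_{i\ge1}\frac1{i!}\Big(\sum_j\theta_je_{b_j}\Big)^{*i}.$$
By (F2), each term of the series is the convolution of $e_{b_1}$ with a measure. Hence $h_\lambda=h+g*\pi$ for some measure $\pi$, and
$$R_\lambda(z)=1+\frac{g(z)}{h(z)}\int\frac{g(z-x)}{g(z)}\,\pi(dx).\tag{A.4}$$

Consider the following property of a nonnegative function: it is nondecreasing up to $z^*$ and, if $z^*<\infty$, it never falls below its value at $z^*$ afterwards. The property is preserved by products and by integration against a measure.

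The function $g/h=1/(b_1+g'/g)$ has it, because $g'/g$ decreases up to $z^*$, vanishes there and is negative afterwards.

So does $z\mapsto g(z-x)/g(z)$ for each $x\ge0$. Monotonicity up to $z^*$ follows from log-concavity. For $z>z^*$ we have
$$\frac{g(z-x)}{g(z)}\ge\frac{g(z^*-x)}{g(z^*)}.\tag{A.5}$$
Indeed, if $z-x\le z^*$, then $g(z-x)\ge g(z^*-x)$ and $g(z)<g(z^*)$. If $z-x>z^*$, the left side is at least one and the right side is at most one.

By (A.4), $R_\lambda$ has the property. So (A.2) holds for every $\lambda$ when $c_\alpha\le z^*$, and MLR holds at every $\lambda$ when $z^*=\infty$.

(iii) *Uniqueness.* For $i\ge1$, Lemma 1 applies to the increasing function $\mathcal I^ih$. It shows that $\mathcal I^ih/\mathcal I^{i-1}h$ is strictly increasing. For $\lambda=(0,\dots,0,\lambda_d)\ne0$, the ratio $R_\lambda=\sum_{i\ge0}\theta_d^i\,\mathcal I^ih/(i!\,h)$ is therefore strictly increasing. Up to null sets, the LR test is the only most powerful test against this $\lambda$. Any AUMPI test must coincide with it.

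(iv) *Necessity.* Let $c_\alpha>z^*$. Then $b_1>0$, and $g(c_\alpha)/h(c_\alpha)>1/b_1$ by (A.3). Take $\lambda=(\lambda_1,0,\dots,0)\neq0$, which is allowed by Proposition 1(b). Suppose that (A.2) holds.

As $s\downarrow0$, we have $\mathcal Lh(s)\to\infty$, while the contribution of $(0,c_\alpha]$ to this integral stays bounded. Therefore
$$e^{\theta_1/b_1}=\lim_{s\downarrow0}\frac{\mathcal Lh_\lambda(s)}{\mathcal Lh(s)}\ge R_\lambda(c_\alpha)\ge1+\theta_1\frac{g(c_\alpha)}{h(c_\alpha)}.$$
This fails for small $\theta_1>0$. So the LR test is not AUMPI, and by step (iii) no test is. Parts (a) and (b) follow.

For part (c) we use a bound on the mode.

**Lemma 2.** *Let $V$ be a finite sum of independent gamma variables with shapes $a_i$ and rates $\gamma_i>0$, and let $f_V$ be its density. For $0\le c\le\min_i\gamma_i$, the function $q_c=f_V*e_c$ is log-concave on $(0,\infty)$ and nondecreasing on $(0,E[V]]$.*

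Let $V$ have one term of shape $1$ and rate $b_1$, and terms of shape $\frac12$ and rate $b_j$ for $j\le d-2$. By (F3) with $b=b_{d-1}$, the function $g$ is proportional to $\int q_c\,\omega(dc)$. Since $1/b_j=2\mu_dt_j$, Lemma 2 gives
$$z^*\ge E[V]=\mu_d\Big(2t_1+\sum_{j\le d-2}t_j\Big).$$

Under the null, $Z\le Z'+\mu_d(X_{d-1}^2+X_d^2)$ with $Z'=\sum_{j\le d-2}\mu_jX_j^2$. Conditioning on $Z'$ gives
$$P(Z>z)\le E\big[e^{-(z-Z')/(2\mu_d)}\big]=e^{-z/(2\mu_d)}\prod_{j\le d-2}(1+t_j)^{1/2}.$$
Taking $z=E[V]$ yields the first inequality in (6). The second follows from $t_j-\log(1+t_j)=\sum_{l\ge2}(1-1/l)(\mu_j/\mu_d)^l$. ∎

**Proof of Proposition 3:** We keep the above notation. Let $m$ be the mode of $h$, given by Lemma 1. By (F1), $m\le z^*$. So every $R_\lambda$ is nondecreasing on $(0,m]$, and it suffices to study $R_\lambda$ on $(m,\infty)$, where $h$ decreases. We begin with part (b).

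(b) Let $\Phi(s)=s\mathcal Lh_\lambda(s)$. By (A.1), $-\Phi'/\Phi$ is the Laplace transform of $\sum_j(\frac12+\theta_jx)e^{-b_jx}-1$. This function is nonnegative by (7), applied at $x/2$. Thus $-\Phi'/\Phi$ is completely monotone, and so is $\Phi$ by Leibniz's rule and induction.

By Bernstein's theorem (Feller (1971), Section XIII.4), $\Phi$ is the transform of a measure. The distribution function of that measure is $h_\lambda$. So $h_\lambda$ is nondecreasing, and so is $R_\lambda$ on $(m,\infty)$.

If $\lambda_d^2\ge\mu_d/\mu_{d-1}-1$, the last two terms in (7) add up to at least $1+v+e^{-v}\ge2$, where $v=(1/\mu_{d-1}-1/\mu_d)x$.

Finally, the inequality in (4) also holds for $l=0$, when its left side is read as $d$. Averaging over a Poisson variable $l$ of mean $\nu_dx/\mu_1$ turns the left side of (4) into the left side of (7).

(a) Suppose that $q\ge0$ and that $q/h$ is nondecreasing. Then $\mathcal Iq/\mathcal Ih$ is nondecreasing, being a running weighted average of $q/h$. By step (iii) above, $\mathcal Ih/h$ is increasing. So $\mathcal Iq/h$ is nondecreasing.

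Raising $\theta_d$ by $\epsilon$ replaces $h_\lambda$ by $\sum_i\epsilon^i\mathcal I^ih_\lambda/i!$, and hence preserves MLR. The set of values of $\lambda_d^2$ at which MLR holds is closed, since pointwise limits preserve monotonicity. It is non-empty by part (b). It is therefore of the form $[\tau,\infty)$.

(c) If $\Delta=0$, then $\tau=0$ by step (iii) above, so let $\Delta>0$. Rescale so that $\mu_d=1$, and write $b=b_{d-1}$ and $\theta=\theta_d=\lambda_d^2/4$. Below, $C$ denotes universal constants. For $u\in[0,1]$, define
$$U_u=\sum_{j<d}t_j\big(X_j+\sqrt{u(1+t_j)}\,\lambda_j\big)^2,$$
so that
$$E[e^{-sU_u}]=\prod_{j<d}\Big(1+\frac s{b_j}\Big)^{-1/2}\exp\Big(\frac{u\theta_j}{s+b_j}-\frac{u\theta_j}{b_j}\Big).$$
Let $S_u^2$ be the variance of $U_u$. Then $S_1=S$, $E[U_u]=E[U_0]+u\Delta$, and
$$\Delta=\sum_{j<d}\frac{\theta_j}{b_j^2},\qquad S_u^2=\sum_{j<d}\Big(\frac1{2b_j^2}+\frac{2u\theta_j}{b_j^3}\Big),\qquad\frac1b\le\sqrt2\,S_0.\tag{A.6}$$
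Apply the identities $w-\log(1+w)=\int_0^1\frac{vw^2}{1+vw}dv$ and $\frac1{1+w}-1+w=\frac{w^2}{1+w}$ with $w=s/b_j$. They give
$$\psi_u(s):=\log E\big[e^{-s(U_u-E[U_u])}\big]=\frac{S_u^2s^2}2\int\frac{\eta_u(dv)}{1+vs},\qquad s>-b,\tag{A.7}$$
for a probability measure $\eta_u$ on $[0,1/b]$.

Let $p_u$ be the function with transform $s^{-1/2}E[e^{-sU_u}]$. Then $h$ is proportional to $p_0$, and $h_\lambda$ is proportional to $Q=\sum_{i\ge0}\theta^i\mathcal I^ip_1/i!$. The next two lemmas control $p_u$ uniformly in all parameters.

**Lemma 3.** *There is a universal $K\ge1$ such that, whenever $y=z-E[U_u]\ge KS_u$,*
$$p_u(z)\ge\frac1{2\sqrt y},\qquad\frac{|p_u'(z)|}{p_u(z)}\le\frac1y,\qquad\frac{|p_u''(z)|}{p_u(z)}\le\frac1{y^2},\qquad\frac{\partial}{\partial u}\frac{p_u'(z)}{p_u(z)}\le-\frac\Delta{4y^2}.$$

**Lemma 4.** *On $(0,\infty)$ we have (a) $p_u'/p_u\ge-b/2$, (b) $p_u'/p_u\ge-C/S_u$, and (c) $(\log p_0)''\le C/S_0^2$.*

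*Lower bound.* Take $y=KS$ and $z=E[U_1]+y$. Integrating the last inequality of Lemma 3 over $u$ gives
$$\Big(\log\frac{p_1}{p_0}\Big)'(z)\le-\int_0^1\frac{\Delta\,du}{4[y+(1-u)\Delta]^2}=-\frac\Delta{4y(y+\Delta)}.\tag{A.8}$$
For $i\ge1$, (A.7) and Lemma 3 give
$$\mathcal I^ip_1(z)\le e^{z/y}\,\mathcal L(\mathcal I^{i-1}p_1)(1/y)=y^{i-1/2}e^{1+\psi_1(1/y)}\le9y^ip_1(z).$$
Hence $(\mathcal I^ip_1/p_1)'(z)\le18y^{i-1}$. If $\theta y\le1$, summing over $i$ gives $(Q/p_1)'(z)\le31\theta$. Since $Q/p_1\ge1$, the same bound holds for $(\log(Q/p_1))'(z)$.

In view of (A.8), MLR requires either $\theta>1/y$ or $31\theta\ge\Delta/[4y(y+\Delta)]$. In both cases, $\lambda_d^2\ge\Delta/[31K^2S(S+\Delta)]$.

*Upper bound.* Let $R=p_1/p_0$. On $(m,\infty)$ we have $p_0'<0$, so $(\mathcal I^ip_1/p_0)'\ge\mathcal I^{i-1}p_1/p_0\ge0$ for $i\ge1$. Thus $(Q/p_0)'\ge R'+\theta R$ there. MLR therefore holds as soon as $\theta\ge\sup_{z>m}(-R'/R)$. We bound this supremum in two ways.

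First, Lemma 4(b) gives $-R'/R\le-p_1'/p_1\le C/S$ on $(m,\infty)$. This proves the upper bound in (8) when $\Delta\ge S$.

Second, we have $p_1(z)=E[p_0(z-N)]$, where $N$ is compound Poisson with Lévy density $\sum_{j<d}\theta_je_{b_j}$. Let $\kappa=C/S_0^2$ be the bound in Lemma 4(c). For each $v\ge0$, the function $e^{\kappa vz}p_0(z-v)/p_0(z)$ is nondecreasing in $z$. Therefore, for $\epsilon>0$,
$$R(z+\epsilon)\ge\frac{E[e^{-\kappa N\epsilon}p_0(z-N)]}{p_0(z)}\ge R(z)-\kappa\epsilon\,\frac{E[Np_0(z-N)]}{p_0(z)}.$$
Moreover, $E[Ne^{-sN}]=E[e^{-sN}]\sum_{j<d}\theta_j(s+b_j)^{-2}$. Together with Lemma 4(a), this gives
$$E[Np_0(z-N)]=\sum_{j<d}\theta_j\int_0^zxe^{-b_jx}p_1(z-x)\,dx\le p_1(z)\sum_{j<d}\frac{\theta_j}{(b_j-b/2)^2}\le4\Delta\,p_1(z).$$
So $-R'/R\le4\kappa\Delta$. When $\Delta\le S$, (A.6) gives $S^2\le S_0^2+2\Delta/b\le S_0^2+3S_0S$, whence $S\le4S_0$. Then $-R'/R\le C\Delta/S^2$, which proves the upper bound in this case too. ∎

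### Proofs of Lemmas 1–4

**Proof of Lemma 1:** Let $A=\sum_ia_i$. As a convolution of gamma kernels, $q$ equals $z^{A-1}$ times an entire function that is positive on $[0,\infty)$. If all the $\gamma_i$ vanish, $q$ is proportional to a positive power of $z$, and $m=\infty$.

Otherwise, let $\zeta=\sum_ia_i\gamma_ie_{\gamma_i}>0$ and $\ell=q'/q$. Differentiating the transform gives $zq=q*\sum_ia_ie_{\gamma_i}$. Differentiating this identity in $z$ gives
$$z\ell(z)=A-1-\int_0^z\frac{q(z-x)}{q(z)}\zeta(x)\,dx.\tag{A.9}$$
If $A=1$, then $\ell<0$ and $m=0$.

Let $A>1$. Then $q(0+)=0$, and near zero we have $\ell>0$ and $\ell'<0$. Let $m\in(0,\infty]$ be the first zero of $\ell$. Differentiating (A.9) gives
$$\ell(z)+z\ell'(z)=-\int_0^z\frac{q(z-x)}{q(z)}\big[\ell(z-x)-\ell(z)\big]\zeta(x)\,dx.$$
At a first zero $z_0\le m$ of $\ell'$, the left side would be nonnegative and the right side negative. So $\ell'<0$ on $(0,m)$, and also at $m$ if $m$ is finite.

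Suppose that $\ell$ has a next zero $z_1>m$. Then $q$ is strictly decreasing on $[m,z_1]$. The two cases considered for (A.5) give $q(z_1-x)/q(z_1)>q(m-x)/q(m)$ for $0<x<z_1$. The integral in (A.9) is then larger at $z_1$ than at $m$, although both equal $A-1$. Hence $\ell<0$ on $(m,\infty)$. ∎

**Proof of Lemma 2:** The function $e^{cz}q_c(z)$ is increasing, and its transform is proportional to $s^{-1}\prod_i(s+\gamma_i-c)^{-a_i}$. By Lemma 1 it is log-concave, and so is $q_c$.

Each function $q_{\gamma_i}=f_V*e_{\gamma_i}$ is integrable, so its mode in Lemma 1 is finite. Let $\bar m>0$ be the largest of these modes. By (F1) and (F2), $q_c$ is nondecreasing on $(0,\bar m]$. For every $i$, we have $f_V(\bar m)-\gamma_iq_{\gamma_i}(\bar m)=q_{\gamma_i}'(\bar m)\le0$. The identity $zf_V=\sum_ia_iq_{\gamma_i}$ then gives
$$\bar mf_V(\bar m)\ge f_V(\bar m)\sum_ia_i/\gamma_i.$$
Thus $\bar m\ge E[V]$. ∎

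**Proof of Lemma 3:** The transform of $p_u$ is analytic off $(-\infty,0]$. In the sector $|\arg s|\le3\pi/4$, it is $O(|s|^{-1/2})$ at zero and $O(|s|^{-1})$ at infinity. We can therefore move the inversion contour to the union $\Gamma$ of the rays $\arg s=\pm3\pi/4$. Differentiating under the integral gives, for $y>0$ and $l=0,1,2$,
$$p_u^{(l)}(z)=\frac1{2\pi\mathrm i}\int_\Gamma e^{sy}s^{l-1/2}e^{\psi_u(s)}ds,\qquad\partial_up_u^{(l)}(z)=-\frac\Delta{2\pi\mathrm i}\int_\Gamma e^{sy}s^{l+1/2}\chi(s)e^{\psi_u(s)}ds.$$
Here $\psi_u$ is continued by (A.7), and $\chi(s)=\Delta^{-1}\sum_{j<d}\theta_jb_j^{-2}(1+s/b_j)^{-1}$.

For $s\in\Gamma$ and $v\ge0$, we have $|1+vs|\ge1/\sqrt2$ and
$$\operatorname{Re}\frac{s^2}{1+vs}=\frac{v|s|^2\operatorname{Re}s}{|1+vs|^2}\le0.$$
So $|e^{\psi_u}|\le1$ and $|e^{\psi_u}-1|\le\min\{2,S_u^2|s|^2\}\le2S_u|s|$ on $\Gamma$. By (A.6), we also have $|\chi-1|\le\sqrt2|s|/b\le2S_u|s|$.

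Replacing $e^{\psi_u}$ and $\chi$ by one gives the inversion integrals for the derivatives of $w(y)=(\pi y)^{-1/2}$. Since $|e^{sy}|=e^{-|s|y/\sqrt2}$ on $\Gamma$, we obtain
$$p_u^{(l)}(z)=w^{(l)}(y)\,[1+O(S_u/y)],\qquad\partial_up_u^{(l)}(z)=-\Delta\,w^{(l+1)}(y)\,[1+O(S_u/y)],$$
with universal implied constants. Now $w'/w=-1/(2y)$ and $w''/w=3/(4y^2)$. For large $y/S_u$, this gives $\partial_u(p_u'/p_u)=-\frac\Delta{2y^2}[1+O(S_u/y)]$. All four claims follow for $K$ large enough. ∎

**Proof of Lemma 4:** (a) By (F3), $p_u$ is the convolution of $\int e_c\,\omega(dc)$ with a measure. By the symmetry of $\omega$,
$$e^{bz/2}\int e^{-cz}\omega(dc)=\int\cosh\big((c-b/2)z\big)\,\omega(dc),$$
which is nondecreasing. By (F1), $e^{bz/2}p_u(z)$ is nondecreasing.

(b) Let $\varphi$ be the density of $\bar U=U_u+t_{d-1}X_0^2$, where $X_0$ is a further independent $N(0,1)$ variable. Up to a constant factor,
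$$\varphi(z)=e^{-bz}\int_{\mathbb R^{d-2}}B(z-\|x\|^2)\exp\Big(\sum_{j\le d-2}\big[2\sqrt{u\theta_j}\,x_j-(b_j-b)x_j^2\big]\Big)dx,$$
where $B(v)=\sum_{i\ge0}(u\theta_{d-1}v)^i/(i!)^2$ for $v>0$, and $B(v)=0$ otherwise. For $d=2$ the integral is read as $B(z)$.

The function $B$ is nondecreasing. It is log-concave because the noncentral chi-square density with two degrees of freedom is (Yu (2011), Theorem 1). The integrand is thus log-concave in $(x,z)$. Marginals of log-concave functions are log-concave (Prékopa (1973)), so $\varphi$ is log-concave. A log-concave density with unit variance is bounded by one (Lovász and Vempala (2007), Lemma 5.5), so $\varphi\le1/S_u$.

By (F3), $\mathcal Lp_u(s)=b^{-1/2}\mathcal L\varphi(s)\int\frac{s+b}{s+c}\,\omega(dc)$. Hence $p_u$ is the convolution of $\varphi$ with a measure, and (F1) gives
$$p_u'/p_u\ge\varphi'/\varphi.\tag{A.10}$$

Let $z_K=E[U_u]+KS_u$ and $L=-\varphi'(z_K)/\varphi(z_K)$. Suppose that $L\ge2/S_u$. Log-concavity gives $\varphi(z)\le S_u^{-1}e^{-L(z-z_K)}$ for $z\ge z_K$. Hence
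$$E\big[e^{L(U_u-z_K)/2}\big]\le E\big[e^{L(\bar U-z_K)/2}\big]\le1+\frac2{LS_u}\le2.$$
Finiteness forces $L/2<b$. By (A.7) at $s=-L/2$, the left side is at least $\exp(L^2S_u^2/8-KLS_u/2)$. Thus $LS_u\le4K+2$, a bound that also holds when $L<2/S_u$. By log-concavity,
$$\varphi'/\varphi\ge-(4K+2)/S_u\quad\text{on }(0,z_K].\tag{A.11}$$
Part (b) follows from (A.10) and (A.11) on $(0,z_K]$, and from Lemma 3 beyond $z_K$.

(c) Take $u=0$. If $d=2$, then $p_0$ is a mixture of the $e_c$ with $0<c<b$, so $(\log p_0)''\le p_0''/p_0\le b^2=1/(2S_0^2)$.

Let $d\ge3$. The claim follows from Lemma 1 on $(0,m)$ and from Lemma 3 on $[z_K,\infty)$. It remains to treat $m\le z\le z_K$.

Let $V=\sum_{j\le d-2}t_jX_j^2$ and $q_c=f_V*e_c$. Then $p_0$ is proportional to $\int q_c\,\omega(dc)$, we have $\varphi=bq_b$, and $q_0$ is the distribution function $F_V$. By Lemma 2, $m\ge E[V]$ and $q_c''\le(q_c')^2/q_c$. Therefore
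$$(\log p_0)''\le\frac{p_0''}{p_0}\le\sup_{0\le c\le b}\Big(\frac{q_c'}{q_c}\Big)^2.$$
By (F1) and (F2), $q_c/q_b$ and $q_0/q_c$ are nondecreasing, so
$$\frac{\varphi'}\varphi\le\frac{q_c'}{q_c}\le\frac{f_V}{F_V}.$$
The left side is at least $-(4K+2)/S_0$ by (A.11).

For the right side, (A.10) and $z\ge m$ give $\varphi'(z)\le0$. Since $\varphi'=b(f_V-\varphi)$, we get $f_V(z)\le\varphi(z)\le1/S_0$. Jensen's inequality for the concave function $\log F_V$ gives
$$\log F_V(z)\ge\log F_V(E[V])\ge E[\log F_V(V)]=-1.$$
So $f_V(z)/F_V(z)\le e/S_0$. Thus $|q_c'/q_c|\le C/S_0$ on $[m,z_K]$ for all $c\in[0,b]$, which proves part (c). ∎
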